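# When does the SOR-like iteration for absolute value equations blow up?

Claude

*Autonomous unpublished manuscript*

*MSC:* 65F10, 65H10, 39A30

*Keywords:* Absolute value equations; SOR-like method; Over-relaxation; Boundedness; Convergence analysis

**Abstract.** For the absolute value equation $Ax-|x|=b$ with $\|A^{-1}\|_2\le\nu<1$, the SOR-like iteration is known to converge when $0<\omega<2/(1+\sqrt\nu)$. We study what happens beyond this range. We prove that the iterates stay bounded for all such matrices, all right-hand sides and all initial vectors when $\omega<2/(1+\nu)$, and that this threshold is exact. For symmetric positive definite matrices the corresponding threshold is strictly larger: its distance from $2$ lies between $\nu^2/3$ and $9\nu^2$, and it is never below $1.119$. For these matrices we also obtain a convergence condition that depends on the signs of the solution and can hold outside the known range.

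## 1. Introduction

We are concerned with the absolute value equation (AVE)
$$Ax-|x|=b,\tag{1.1}$$
where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $|x|$ is taken componentwise. If $\|A^{-1}\|_2\le\nu<1$, then (1.1) has a unique solution $x^*$ [10]. Applications and algorithms are surveyed in [5]. Ke and Ma [7] introduced the SOR-like iteration
$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b),\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.\end{cases}\tag{1.2}$$
Its parameter was studied further in [2,4]. The widest range in terms of $\nu$ is due to Liu, Luo, Chen and Han [9], who proved convergence for $0<\omega<2/(1+\sqrt\nu)$.

For linear SOR, a parameter that makes the solution unstable also makes almost every orbit grow exponentially. We ask whether the same is true of (1.2): *for which $\omega$ can the iterates become unbounded?* We have not found this question in the literature. The estimates of [2,7,9] cannot separate it from convergence, because they use only the Lipschitz constant of $|\cdot|$ and so apply equally to linear maps.

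Call the method *bounded for* $(A,\omega)$ if (1.2) produces a bounded sequence for every $b$ and all initial vectors. Let $\omega_{\rm all}(\nu)$ be the supremum of all $\bar\omega$ such that the method is bounded for every $\omega\in(0,\bar\omega)$ and every $A$, of any order, with $\|A^{-1}\|_2\le\nu$. Define $\omega_{\rm spd}(\nu)$ in the same way for symmetric positive definite (SPD) matrices. For $0<\nu<1$ we prove
$$\omega_{\rm all}(\nu)=\frac{2}{1+\nu}<\omega_{\rm spd}(\nu),\qquad \max\{1.119,\ 2-9\nu^2\}\le\omega_{\rm spd}(\nu)\le2-\frac{\nu^2}{3}.$$
Thus the method has three worst-case thresholds. Convergence is lost when $2-\omega$ is of order $\sqrt\nu$, boundedness when it is of order $\nu$, and boundedness for SPD matrices when it is of order $\nu^2$. Our analysis also gives convergence for $0<\omega\le1.119$ when $A$ is SPD and $x^*\ge0$, however close $\nu$ is to $1$.

Two other lines of work are related. Noori, Hu, Dullerud and Seiler [12,13] use quadratic constraints specific to the function $\max\{x,0\}$, and show on numerical examples that the stability margin of the origin can exceed the margin for general slope-restricted nonlinearities. Our estimates exploit the same effect, and our continuation argument follows Megretski and Rantzer [11]. For $n=1$ and $b=0$, iteration (1.2) is a rescaling of a recurrence studied in [1,8], which supplies our scalar examples.

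Section 2 collects notation and lemmas. Section 3 treats general matrices and Section 4 treats SPD matrices. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries

The symbol $\|\cdot\|$ denotes the 2-norm, and $\mathbf 1$ is the vector of ones. A norm $\|\cdot\|_a$ is *absolute* if $|x|\le|y|$ implies $\|x\|_a\le\|y\|_a$. Matrix norms are the induced ones. Throughout,
$$r=\omega-1,\qquad \varepsilon=2-\omega,\qquad\text{so that}\quad 1-r^2=\omega\varepsilon .$$

**Proposition 2.1** [9, Theorem 3.1]. *If $\|A^{-1}\|\le\nu<1$ and $0<\omega<2/(1+\sqrt\nu)$, then (1.2) converges to $(x^*,|x^*|)$ for every $b$ and all initial vectors.*

We may therefore restrict attention to $\omega>1$. Eliminating $y^{(k)}=\omega^{-1}A(x^{(k+1)}+rx^{(k)})-b$ from (1.2) gives
$$x^{(k+1)}+2rx^{(k)}+r^2x^{(k-1)}=\omega^2A^{-1}(|x^{(k)}|+b),\qquad k\ge1.\tag{2.1}$$
Conversely, every solution of (2.1) comes from an orbit of (1.2).

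Let $\ell_2$ be the space of square-summable sequences $x=(x_k)_{k\in\mathbb Z}$ in $\mathbb R^n$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Matrices and $|\cdot|$ act termwise. With the shift $(Zx)_k=x_{k+1}$, put
$$D=Z-Z^{-1},\qquad E=Z+Z^{-1},\qquad L=Z+2rI+r^2Z^{-1}.$$

The next lemma estimates a sum to which only sign changes contribute.

**Lemma 2.1.** *For every $x\in\ell_2$,*
$$\big|\langle(Z^2-Z^{-2})x,|x|\rangle\big|\le\tfrac12\|Dx\|\,\|D^2x\|.$$

**Proof.** Let $(p_j)$ be a square-summable scalar sequence and $d_j=p_{j+1}-p_j$. The number $p_{j+1}|p_j|-p_j|p_{j+1}|$ is positive only for $j$ in
$$U=\{j:\ p_j<0<p_{j+1}\},$$
and there it equals $2|p_jp_{j+1}|\le d_j^2/2$.

Between any two elements of $U$ there is an index with $d_j<0$. Hence $\psi_j=\max\{d_j,0\}^2$ vanishes somewhere between any two elements of $U$, and it tends to zero as $j\to\pm\infty$. It follows that
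$$2\sum_{j\in U}d_j^2\le\sum_j|\psi_{j+1}-\psi_j|\le\sum_j|d_{j+1}-d_j|\,(|d_j|+|d_{j+1}|).$$
By the Cauchy–Schwarz inequality,
$$\sum_j\big(p_{j+1}|p_j|-p_j|p_{j+1}|\big)\le\frac12\Big(\sum_jd_j^2\Big)^{1/2}\Big(\sum_j(d_{j+1}-d_j)^2\Big)^{1/2}.$$
Apply this to each coordinate of $(x_{2j})$ and of $(x_{2j+1})$, add, and use Cauchy–Schwarz again. This gives the upper bound. Replacing $x$ by $-x$ gives the lower bound. □

**Lemma 2.2.** *Let $A$ be nonsingular and $1<\omega<2$. Suppose there is a constant $K$ such that*
$$\|x\|\le K\,\big\|Lx-\tau\omega^2A^{-1}|x|\big\|\qquad\text{for all }x\in\ell_2,\ \tau\in[0,1].\tag{2.2}$$
*Then the method is bounded for $(A,\omega)$.*

**Proof.** We combine continuation [11] with an argument of Datko [3]. The map
$$F_\tau(u,v)=\big(v,\ \tau\omega^2A^{-1}|v|-2rv-r^2u\big)$$
is Lipschitz and positively homogeneous on $\mathbb R^{2n}$. Let $T$ be the set of $\tau\in[0,1]$ for which some power satisfies $\|F_\tau^m(z)\|\le\frac12\|z\|$ for all $z$.

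We have $0\in T$, since $F_0$ is linear and its only eigenvalue is $-r$. The set $T$ is open in $[0,1]$. Indeed, $\|F_\tau^{2m}\|\le\frac14$ on the unit sphere for $\tau\in T$, and we can apply uniform continuity and homogeneity.

Let $\tau\in T$. Define $(x_k,x_{k+1})=F_\tau^k(z)$ for $k\ge0$, and $x_k=0$ for $k<0$. Then $x\in\ell_2$. The residual in (2.2) vanishes except at $k=-1,0$, where it is $O(\|z\|)$. Thus
$$\sum_{k\ge0}\|F_\tau^k(z)\|^2\le M\|z\|^2,$$
with $M$ independent of $z$ and of $\tau\in T$. Applying this also to each $F_\tau^j(z)$ gives
$$(m+1)\|F_\tau^m(z)\|^2\le M\sum_{j=0}^m\|F_\tau^j(z)\|^2\le M^2\|z\|^2.$$
So a single $m\ge4M^2$ works for all $\tau\in T$, and $T$ is closed. Therefore $1\in T$.

Finally, (2.1) reads $z_{k+1}=F_1(z_k)+c$ with a constant vector $c$. Since $F_1$ is Lipschitz, $\|z_{k+m}\|\le\frac12\|z_k\|+C$ for some constant $C$. Hence $(z_k)$ is bounded. □

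## 3. The threshold for general matrices

Define
$$\gamma=\tfrac12\Big(\omega^2\nu+\sqrt{\omega^4\nu^2+4r^2}\Big),$$
the positive root of $\gamma^2=\omega^2\nu\gamma+r^2$. Since $1-r^2-\omega^2\nu=\omega\,(2-\omega(1+\nu))$, the number $\gamma-1$ has the sign of $\omega-2/(1+\nu)$.

**Theorem 3.1.** *Let $\|A^{-1}\|_a\le\nu<1$ in an absolute norm, and let $1<\omega<2$. The following hold for all initial vectors.*

(1) *If $b=0$, then $\|x^{(k)}\|_a+\|y^{(k)}\|_a=O(\gamma^k)$.*

(2) *If $\omega<2/(1+\nu)$, then for every $b$,*
$$\limsup_{k\to\infty}\ \max\{\|x^{(k)}\|_a,\|y^{(k)}\|_a\}\le R:=\frac{\omega\,\|A^{-1}b\|_a}{2-\omega(1+\nu)}.\tag{3.1}$$

**Proof.** Two consecutive updates of $y$ give
$$y^{(k+1)}-r^2y^{(k-1)}=\omega\big(|x^{(k+1)}|-r|x^{(k)}|\big).$$
Because $r>0$, the reverse triangle inequality and the update of $x$ give, componentwise,
$$\big|\,|x^{(k+1)}|-r|x^{(k)}|\,\big|\le\big|x^{(k+1)}+rx^{(k)}\big|=\omega\,\big|A^{-1}(y^{(k)}+b)\big|.$$
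This step uses the evenness of $|\cdot|$, and it has no counterpart in linear SOR. We obtain
$$\|y^{(k+1)}\|_a\le\omega^2\nu\|y^{(k)}\|_a+r^2\|y^{(k-1)}\|_a+\omega^2\|A^{-1}b\|_a .$$
By induction, $\|y^{(k)}\|_a\le R+C\gamma^k$ for a suitable $C$, where we take $R=0$ in case (1). Finally, $(1+r)|x^{(k+1)}|=y^{(k+1)}+ry^{(k)}$ implies
$$\|x^{(k+1)}\|_a\le\max\{\|y^{(k+1)}\|_a,\|y^{(k)}\|_a\}.\qquad\square$$

One symmetric matrix of order two shows that the factor $\gamma$, the radius $R$ and the threshold are all attained.

**Theorem 3.2.** *Let $0<\nu<1$, $1<\omega<2$, and $A=\nu^{-1}P$ with $P=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Then $\|A^{-1}\|=\|A^{-1}\|_\infty=\nu$, and the following hold.*

(1) *For $b=0$ there is an orbit with $\|x^{(k)}\|_\infty=\gamma^k$.*

(2) *Let $2/(1+\sqrt\nu)<\omega<2/(1+\nu)$ and $b=\mathbf 1$. For a nonempty open set of initial vectors, $x^{(k)}$ approaches a cycle of period two that does not contain $x^*$, and $\|y^{(k)}\|_\infty$ tends to the number $R$ in (3.1) for the maximum norm.*

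(3) *For $\omega=2/(1+\nu)$ and $b=\mathbf 1$ there is an orbit that grows linearly.*

(4) *Let $\omega>2/(1+\nu)$. For every $b$ there is a nonempty open set of initial vectors for which $\|x^{(k)}\|\ge\gamma^k\to\infty$.*

**Proof.** Write $x^{(k)}=P^ku^{(k)}$ and $y^{(k)}=P^kv^{(k)}$. Put $a=\omega^2\nu$ and $S=\operatorname{diag}(1,-1)$. Consider the affine system
$$u^{(k+1)}=-rPu^{(k)}+\omega\nu(v^{(k)}+P^kb),\qquad v^{(k+1)}=-rPv^{(k)}+\omega Su^{(k+1)}.\tag{3.2}$$
A solution of (3.2) gives an orbit of (1.2) provided that
$$u_1^{(k)}>0>u_2^{(k)}\quad\text{for all }k.\tag{3.3}$$
Since $SP=-PS$, system (3.2) implies
$$v^{(k+1)}=r^2v^{(k-1)}+aS(v^{(k)}+P^kb).\tag{3.4}$$

Substitution shows that the linear part of (3.2) has the eigenvalue $\lambda$ with eigenvector

- $(1,-r/\lambda,\omega,0)^\top$ if $\lambda^2-r^2=a\lambda$;
- $(r/\lambda,-1,0,\omega)^\top$ if $\lambda^2-r^2=-a\lambda$.

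Its eigenvalues are therefore the four distinct numbers $\pm\gamma$ and $\pm r^2/\gamma$, where $r^2/\gamma<r<\min\{1,\gamma\}$. The eigenvector $w=(1,-r/\gamma,\omega,0)^\top$ has the signs required by (3.3).

(1) Take the solution $\gamma^kw$.

(2) Here $\gamma<1$, so (3.2) has an attracting fixed point $(u,v)$. By (3.4) and (3.2),
$$v_1=\frac{a}{1-r^2-a}=R,\qquad v_2=\frac{-a}{1-r^2+a},\qquad \omega u_1=v_1+rv_2,\qquad -\omega u_2=v_2+rv_1 .$$
Since $v_1>|v_2|$, we have $u_1>0$. The inequality $u_2<0$ is equivalent to $a>(1-r)^2$, that is, to $\omega>2/(1+\sqrt\nu)$. Hence (3.3) holds for all solutions starting near $(u,v)$. The limit cycle is $\{u,Pu\}$, whereas $x^*=\frac{\nu}{1-\nu}\mathbf 1$ is positive.

(3) Here $\gamma=1$ and the forcing is constant, so a solution of (3.2) has the form $ktw+O(1)$ for some $t$. Since $a=1-r^2$, equation (3.4) shows that $v_1^{(k+1)}+r^2v_1^{(k)}$ increases by $a$ at every step. Thus $t>0$. Adding a large positive multiple of $w$ ensures (3.3).

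(4) Here $\gamma>1$ and no eigenvalue equals $\pm1$, so (3.2) has a solution of period at most two. Add to it the homogeneous solution starting from $sw+z$, where $\|z\|<1$. The sum is $\gamma^k(sw+O(1))$, uniformly in $k$, $s$ and $z$. For large $s$ it satisfies (3.3) and $u_1^{(k)}\ge\gamma^k$. □

Combining Proposition 2.1 with Theorems 3.1 and 3.2 gives the threshold.

**Corollary 3.1.** *For $0<\nu<1$ we have $\omega_{\rm all}(\nu)=2/(1+\nu)$. The threshold is the same if only symmetric matrices are allowed.*

**Remark 3.1.** The range in Proposition 2.1 is also exact, even for positive scalars. If $2/(1+\sqrt\nu)\le\omega<2$, take $A=\omega^2/\varepsilon^2\ge1/\nu$ and $b=-A-1$. Then $x^{(k)}=-1+(-1)^k/2$ solves (2.1). The number $2/(1+\nu)$ does appear in [9], but as a convergence bound for a different method, the fixed point iteration of [6].

## 4. Symmetric positive definite matrices

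The matrix of Theorem 3.2 is indefinite. For SPD matrices there is an energy estimate, and Lemma 2.1 limits the energy that sign changes can supply.

**Theorem 4.1.** *Let $A$ be SPD with $\|A^{-1}\|\le\nu<1$. Let $2/(1+\nu)\le\omega<2$ and $\delta=\sqrt{\omega^2\nu^2-\varepsilon^2}$. If*
$$\varepsilon\Big(1-\nu-\frac{\omega^2\delta^2}{4r^2}\Big)>\omega^2\nu\delta,\tag{4.1}$$
*then the method is bounded for $(A,\omega)$.*

**Proof.** Suppose that (2.2) fails. Then there is a sequence of pairs $(\tau,x)$ along which $f=Lx-\tau\omega^2A^{-1}|x|$ satisfies $\|f\|/\|x\|\to0$. Put
$$\xi=(I+rZ^{-1})x,\qquad \zeta=(I-rZ^{-1})|x|.$$
As in Theorem 3.1, $|\zeta|\le|\xi|$. Since $\|\xi\|\ge(1-r)\|x\|$, we may normalize so that $\|\xi\|=1$ and $\|f\|\to0$. Passing to a subsequence, assume that $\|D\xi\|\to t$.

Apply $I-rZ^{-1}$ to the definition of $f$. Since $L=(Z+rI)(I+rZ^{-1})$, we obtain
$$(Z-r^2Z^{-1})\xi=\tau\omega^2A^{-1}\zeta+o(1).\tag{4.2}$$
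The squared norm of the left side is $(1-r^2)^2+r^2\|D\xi\|^2$. That of the right side is at most $\omega^4\nu^2+o(1)$. Hence
$$rt\le\omega\delta.\tag{4.3}$$

Next, write
$$Z-r^2Z^{-1}=\tfrac{1-r^2}{2}E+\tfrac{1+r^2}{2}D$$
and take the inner product of (4.2) with $AE\xi$. The operators $A$, $E$ and $D$ commute, the first two are symmetric, and $D$ is skew-symmetric. Therefore $\langle AE\xi,D\xi\rangle=0$. Using $\lambda_{\min}(A)\ge1/\nu$ and $\|E\xi\|^2=4-\|D\xi\|^2$, we get
$$\frac{1-r^2}{2\nu}(4-t^2)\le\tau\omega^2\langle E\xi,\zeta\rangle+o(1).\tag{4.4}$$

Since $(I-rZ)(I+rZ^{-1})=(1-r^2)I-rD$, we have
$$\langle E\xi,\zeta\rangle=(1-r^2)\langle Ex,|x|\rangle-r\langle(Z^2-Z^{-2})x,|x|\rangle.\tag{4.5}$$
For $z=e^{i\theta}$,
$$4|1+r/z|^2-\omega^2|1+z|^2=2(1-r)^2(1-\cos\theta),\qquad |1+r/z|^2=(r+\cos\theta)^2+\sin^2\theta .$$
Parseval's identity then gives
$$\|(I+Z)x\|\le2/\omega,\qquad \|Dx\|\le2,\qquad \|D^2x\|\le2\|D\xi\|.$$
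The scalar inequality $\alpha|\beta|+\beta|\alpha|\le\frac12(\alpha+\beta)^2$ yields
$$\langle Ex,|x|\rangle\le\tfrac12\|(I+Z)x\|^2\le2/\omega^2 .$$
By Lemma 2.1, the last inner product in (4.5) has modulus at most $2\|D\xi\|$.

Insert these bounds in (4.4) and use $\tau\le1$. In the limit,
$$\frac{1-r^2}{2\nu}(4-t^2)\le2(1-r^2)+2\omega^2rt,$$
that is, $\varepsilon(1-\nu-t^2/4)\le\omega\nu\,rt$. Together with (4.3), this contradicts (4.1). So (2.2) holds, and Lemma 2.2 applies. □

Theorem 4.1 is strongest for small $\nu$. The next theorem is effective for $\nu$ near $1$, and it also gives convergence. Let $J=\{i:x_i^*<0\}$. Let $\nu_-=\|(A^{-1})_{JJ}\|$ be the norm of the corresponding principal submatrix of $A^{-1}$, with $\nu_-=0$ if $J$ is empty.

**Theorem 4.2.** *Let $A$ be SPD with $\|A^{-1}\|\le\nu<1$. Let $1<\omega\le3/2$ and*
$$\Gamma=(5-4r^2)\frac{\varepsilon^2}{\omega^2}-(3+4r^2)\nu .$$

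(1) *If $\Gamma>0$, then the method is bounded for $(A,\omega)$.*

(2) *If $\Gamma>2\nu_-$, then (1.2) converges to $(x^*,|x^*|)$ for all initial vectors.*

**Proof.** Put $q=r^2\le\frac14$ and $H=Z-\frac14I-qZ^{-1}$. For a sequence $(x_k)$ and a vector $c$, define
$$e_k=x_k-c,\qquad \phi_k=|x_k|-|c|,\qquad u_k=\tfrac12(e_{k+1}+e_k),\qquad v_k=\tfrac12(e_{k+1}-e_k).$$
We treat two settings at once.

- In setting (i), $c=0$, $x\in\ell_2$, sums run over $\mathbb Z$, and $\nu_-$ is read as $0$.
- In setting (ii), $c=x^*$, $(x_k)_{k\ge0}$ is bounded, and sums run over $1\le k\le m$.

The signs $\simeq$ and $\lesssim$ mean $=$ and $\le$ in (i). In (ii) they allow an additive term that is bounded independently of $m$.

*Step 1: the linear part.* In $(He)_k^\top A(Le)_k$ the terms $e_{k+1}^\top Ae_{k-1}$ cancel. For the remaining terms, use
$$e_k^\top Ae_{k+1}=u_k^\top Au_k-v_k^\top Av_k,\qquad \sum e_k^\top Ae_k\simeq\sum\big(u_k^\top Au_k+v_k^\top Av_k\big).$$
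This gives
$$\sum(He)_k^\top A(Le)_k\simeq\sum\Big[\omega^2\big(\tfrac34-q\big)u_k^\top Au_k+\varepsilon^2\big(\tfrac54-q\big)v_k^\top Av_k\Big].\tag{4.6}$$

*Step 2: a coordinate with $c\ge0$.* We omit the coordinate index. Here $\phi_k=e_k+s_k$ with $s_k=|x_k|-x_k\ge0$, and $(He)_k\le(Hx)_k$. Hence
$$\sum(He)_ks_k\lesssim\sum\big[x_{k+1}s_k-\tfrac14x_{k+1}s_{k+1}-qx_ks_{k+1}\big].$$
Let $\alpha=|x_k|$ and $\beta=|x_{k+1}|$. For the sign patterns $(+,+)$, $(-,+)$, $(+,-)$, $(-,-)$ of $(x_k,x_{k+1})$, the bracket equals, respectively,
$$0,\qquad 2\alpha\beta,\qquad \tfrac12\beta^2-2q\alpha\beta,\qquad \tfrac12\beta^2-2(1-q)\alpha\beta .$$
In each case it is at most $\frac12(x_{k+1}-x_k)^2=2v_k^2$. Moreover,
$$\sum(He)_ke_k\simeq\sum\big[(\tfrac34-q)u_k^2-(\tfrac54-q)v_k^2\big].$$
Adding, we get
$$\sum(He)_k\phi_k\lesssim\sum\big[(\tfrac34-q)u_k^2+(\tfrac34+q)v_k^2\big].\tag{4.7}$$

*Step 3: a coordinate with $c<0$.* Here $\phi_k=\varphi(e_k)$, where $\varphi(t)=|c+t|-|c|$ is 1-Lipschitz and $\varphi(0)=0$. The integrals $I_k=\int_{e_k}^{e_{k+1}}\varphi$ telescope, so $\sum I_k\simeq0$. We have
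$$e_{k+1}\phi_k\le u_k^2+v_k^2,\qquad 2v_k\phi_k\le I_k+2v_k^2,\qquad v_k(\phi_k+\phi_{k+1})\le I_k+v_k^2 .$$
The first inequality follows from $|\phi_k|\le|e_k|$. The other two are the error bounds of the rectangle and trapezoidal rules for a 1-Lipschitz function. Since
$$(He)_k=(\tfrac34-q)e_{k+1}+\tfrac12v_k+2q(v_k+v_{k-1}),$$
it follows that
$$\sum(He)_k\phi_k\lesssim\sum\big[(\tfrac34-q)u_k^2+(\tfrac54+q)v_k^2\big].\tag{4.8}$$

*Step 4: conclusion.* Every $v\in\mathbb R^n$ satisfies $\|v\|^2\le\nu\,v^\top Av$ and $\|v_J\|^2\le\nu_-\,v^\top Av$. The second bound holds because the rows of $A^{-1/2}$ indexed by $J$ form a matrix of squared norm $\nu_-$.

Suppose that $Le=\tau\omega^2A^{-1}\phi+f$ with $0\le\tau\le1$. Sum (4.7) and (4.8) over the coordinates and compare with (4.6). We obtain
$$\omega^2\sum\Big[(\tfrac34-q)(1-\nu)\,u_k^\top Au_k+\tfrac14(\Gamma-2\nu_-)\,v_k^\top Av_k\Big]\lesssim\sum(He)_k^\top Af_k.\tag{4.9}$$

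If $\Gamma>0$, then (4.9) in setting (i) gives $\|x\|^2\le C\|x\|\,\|f\|$, with $C$ independent of $\tau$. This is (2.2), so (1) follows from Lemma 2.2.

If $\Gamma>2\nu_-$, the iterates are bounded by (1). We may therefore use setting (ii) with $x_k=x^{(k)}$, $\tau=1$ and $f=0$. Then (4.9) shows that $\sum_k\|x^{(k)}-x^*\|^2<\infty$. Hence $x^{(k)}\to x^*$ and $y^{(k)}\to Ax^*-b=|x^*|$. □

**Corollary 4.1.** *Let $A$ be SPD with $\|A^{-1}\|<1$, and let $0<\omega\le1.119$. Then the method is bounded for $(A,\omega)$. If also $x^*\ge0$, it converges for all initial vectors.*

**Proof.** For $\omega\le1$, use Proposition 2.1. For $0<r\le0.119$,
$$\omega^2\Gamma>(5-4r^2)(1-r)^2-(3+4r^2)(1+r)^2=2-16r-6r^2-8r^4>0.\qquad\square$$

We now construct unbounded orbits for SPD matrices. The scalar recurrence below belongs to the family studied in [1,8], in which divergent orbits are known to occur [8, Theorem 2.4]. For even $N$ the same parameters give periodic maps [8, Example 3.3].

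**Lemma 4.1.** *Let $b=0$.*

(1) *Let $N\ge3$ be odd, $\alpha=\pi/N$ and $\Lambda=(1+\sin\alpha)/\cos\alpha$. If $1+\Lambda^{-1/N}<\omega<2$, then (1.2) has an unbounded orbit for some scalar $A\ge2/\sin\alpha$.*

(2) *If $5/4<\omega<2$, then (1.2) has an unbounded orbit for some SPD matrix of order three with $\|A^{-1}\|=169r/(28\omega^2)$.*

**Proof.** (1) For $0\le k\le N$, set $p_k=-\sin k\alpha$ if $k$ is odd and $p_k=\Lambda\sin k\alpha$ if $k$ is even. Then $p_0=p_N=0$, and we extend the sequence by $p_{k+N}=\Lambda p_k$. We claim that
$$p_{k+1}+2p_k+p_{k-1}=2\sin\alpha\,|p_k|,\qquad k\ge1.$$
For $1\le k<N$ this follows from $\Lambda\cos\alpha=1+\sin\alpha$ and $\cos\alpha=\Lambda(1-\sin\alpha)$. For $k=N$ it holds because $p_{N\pm1}=\mp\Lambda\sin\alpha$. Homogeneity gives the remaining cases.

Thus $x^{(k)}=r^kp_k$ solves (2.1) with $A=\omega^2/(2r\sin\alpha)$, and $A\ge2/\sin\alpha$ because $\omega^2\ge4r$. This orbit is multiplied by $r^N\Lambda>1$ every $N$ steps.

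(2) Let $Q$ be the cyclic shift $(z_1,z_2,z_3)\mapsto(z_2,z_3,z_1)$. Put
$$z=(-15,15,1)^\top,\qquad w=\big(Q+\tfrac12I+\tfrac1{16}Q^{-1}\big)z=\tfrac1{16}(121,121,-217)^\top .$$
Let $A_0$ be the symmetric matrix with eigenvalue $496/25$ on $\mathbf 1$ and eigenvalue $112/169$ on $\mathbf 1^\perp$. It commutes with $Q$, and $A_0w=|z|$. Hence $x^{(k)}=(4r)^kQ^kz$ solves (2.1) with $A=\frac{\omega^2}{4r}A_0$. This orbit is unbounded because $4r>1$. □

**Theorem 4.3.** *For $0<\nu<1$ we have $\omega_{\rm spd}(\nu)>2/(1+\nu)$ and*
$$\max\{1.119,\ 2-9\nu^2\}\le\omega_{\rm spd}(\nu)\le2-\frac{\nu^2}{3}.$$
*If $\nu>169/175$, then also $\omega_{\rm spd}(\nu)\le5/4$.*

**Proof.** *Lower bounds.* Corollary 3.1 covers $\omega<2/(1+\nu)$. At $\omega=2/(1+\nu)$ we have $\delta=0$, so (4.1) holds there, and by continuity for slightly larger $\omega$. This proves the strict inequality. The bound $1.119$ is Corollary 4.1.

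Suppose next that $2/(1+\nu)\le\omega\le2-9\nu^2$. Then $9\nu^2\le\varepsilon\le2\nu/(1+\nu)$, which forces $\nu<1/5$ and $\varepsilon<1/3$. Consequently
$$\frac{\omega^2}{r}<\frac{25}{6},\qquad 8-\omega^3=\varepsilon(4+2\omega+\omega^2)>10\varepsilon\ge90\nu^2 .$$
Using $\delta\le\omega\nu$ and $1-9\nu+50\nu^2>0$, we find
$$9\Big(1-\nu-\frac{\omega^2\delta^2}{4r^2}\Big)\ge9-9\nu-40\nu^2>8-90\nu^2>\omega^3 .$$
So the left side of (4.1) exceeds $\omega^3\nu^2\ge\omega^2\nu\delta$, and Theorem 4.1 applies.

*Upper bounds.* Let $N\ge3$ be the least odd integer with $\sin(\pi/N)\le2\nu$. By Lemma 4.1(1),
$$2-\omega_{\rm spd}(\nu)\ge1-\Lambda^{-1/N}.$$
If $N=3$, then $\Lambda=2+\sqrt3>(3/2)^3$, so the right side exceeds $1/3>\nu^2/3$.

If $N\ge5$, minimality gives $2\nu<\pi/(N-2)$. Also $\log\Lambda=\int_0^{\pi/N}\sec\theta\,d\theta\ge\pi/N$. Therefore
$$1-\Lambda^{-1/N}\ge1-e^{-\pi/N^2}\ge\frac{\pi}{N^2+\pi}>\frac{4(N-2)^2}{\pi(N^2+\pi)}\,\nu^2>\frac{\nu^2}{3}.$$
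The last step holds because the coefficient of $\nu^2$ increases with $N$ and exceeds $0.4$ at $N=5$.

The final assertion follows from Lemma 4.1(2), since $169r/(28\omega^2)\to169/175$ as $\omega\downarrow5/4$. □

## 5. Examples

The numbers in this section come from evaluating the bounds above; we report no new computer experiments. Table 1 compares the three thresholds.

**Table 1.** Worst-case thresholds for $\omega$ (rounded).

| $\nu$ | Convergence [9] | $\omega_{\rm all}(\nu)$ | Bounds for $\omega_{\rm spd}(\nu)$ |
|---|---|---|---|
| 0.05 | 1.6345 | 1.9048 | 1.9775 to 1.9992 |
| 0.10 | 1.5195 | 1.8182 | 1.9100 to 1.9967 |
| 0.99 | 1.0025 | 1.0050 | 1.1190 to 1.2500 |

**Example 1.** Take the first test problem of [7], with $A=\operatorname{tridiag}(-1,4,-1)$ and $x^*=(-1,1,\dots,-1,1)^\top$. We may use $\nu=1/2$. The set $J$ consists of the odd indices, and
$$(A^{-1})_{JJ}=\big(4I-\tfrac14BB^\top\big)^{-1},$$
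where the odd–even block $B$ of $A$ satisfies $\|B\|\le2$. Thus $\nu_-\le1/3$.

The function $\Gamma$ decreases with $\omega$ and exceeds $0.67$ at $\omega=1.19$. By Theorem 4.2, the iteration converges for $0<\omega\le1.19$. For the orders $n\ge1000$ used in [7], Proposition 2.1 stops below $1.172$.

**Example 2.** The experiments in [4] use $\omega_o=2/(1+\sqrt{1-\rho(A^{-1})})$. For symmetric $A$ with $\|A^{-1}\|=\nu<1$, Theorems 3.1 and 3.2 show that this choice guarantees boundedness over the whole class exactly when $\nu<(\sqrt5-1)/2$.

For the matrix *mesh1e1*, reference [9] reports $\nu=0.5747$, $\omega_o=1.2105$, and failure to meet the stopping test within 100 steps. This parameter lies between the convergence threshold $1.1376$ and the boundedness threshold $1.2701$. By (3.1), the iterates satisfy $\limsup\|x^{(k)}\|\le13\|A^{-1}b\|$ from every start.

## 6. Concluding remarks

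For the SOR-like iteration with $\|A^{-1}\|\le\nu<1$, loss of convergence and loss of boundedness occur at different worst-case thresholds. For general matrices the second threshold is exactly $2/(1+\nu)$. Between the two, the iterates can settle on a spurious cycle, but they are asymptotically confined by (3.1). For SPD matrices the second threshold lies at distance of order $\nu^2$ from $2$, and it stays away from $1$ as $\nu\to1$.

We have not determined the exact value of $\omega_{\rm spd}(\nu)$. In particular, we know only that its limit as $\nu\to1$ lies between $1.119$ and $1.25$. The convergence condition of Theorem 4.2 is sufficient, and we do not claim that it is necessary.
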